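# Critical dimensions for the entropy of near-Gaussian densities with homogeneous interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian density on $\mathbb R^n$ is multiplied by $e^{-\varepsilon h}$ and normalized, where $h$ is nonnegative, homogeneous of degree $p>2$ and bounded on the unit sphere. The entropy falls at first order in $\varepsilon$, while the second-order term is positive. We ask whether the entropy can really rise again. Put $\lambda=n(1/2-1/p)$. If $\lambda\le1$, every concave entropic functional is nonincreasing in $\varepsilon$. If $\lambda>1$, the supremum of the possible rises in Shannon entropy is exactly $\lambda-1-\log\lambda$. For even $p\ge4$ we also find all dimensions in which the derivatives of the entropy alternate in sign for every $h$, and all in which the entropy loss divided by $\varepsilon$ is a Stieltjes function for every $h$. In these dimensions the divergent perturbation series gives two-sided bounds at every coupling. The thresholds are sharp among homogeneous functions. Among homogeneous polynomials of fixed even degree $p\ge4$, we show that rises of order $n$ occur for large $n$.

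## 1. Introduction

Densities that are close to Gaussian are usually studied by expanding in the coefficient of the non-Gaussian term. Chavez & Kleeman (2016) applied this method to the entropy of a density proportional to $\exp\{-q(x)-\varepsilon h(x)\}$, with $q$ quadratic. For $h(x)=x^p$ in one variable, with $p$ even, they found that the entropy decreases at first order and that the second-order term allows a possible increase. They left the multivariate analysis and the choice of truncation order for later work.

It is natural to ask what these signs say about the exact entropy. Can strengthening a repulsive interaction ever increase it? Does the alternation continue, so that successive truncations enclose the true value? Here we answer both questions for homogeneous interactions. For even $p\ge4$ the answers are as follows.

| Property, required of every nonnegative homogeneous $h$ of degree $p$ | Holds exactly when |
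|---|---|
| The entropy is nonincreasing in $\varepsilon$ | $n\le2$, or $(n,p)=(3,4),(4,4),(3,6)$ |
| Its derivatives alternate in sign at every $\varepsilon$ | $n\le2$, or $(n,p)=(3,4),(4,4)$ |
| The entropy loss divided by $\varepsilon$ is a Stieltjes function | $n\le2$ |

For real $p>2$ the first condition is $1/n+1/p\ge1/2$, so the threshold is the Sobolev exponent $p=2n/(n-2)$. Above the threshold we compute the largest possible increase exactly.

The closest earlier results assume convexity or rotational symmetry. Through formula (3) below, the B-theorem of Cordero-Erausquin et al. (2004), in its form for even log-concave functions, implies that the entropy decreases in every dimension when $h$ is even and convex. Powers of gamma variables with exponent at least one are generalized gamma convolutions (Bondesson, 1992), and this yields the Stieltjes property for $h=|x|^p$. Neither argument covers general angular dependence. We use the theory of exponential mixtures of Goldie (1967) and Steutel (1967), which supplies the quartic case of the second row quickly. The planar case in arbitrary even degree needs a new estimate.

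Bounding a divergent series through a Stieltjes property is a classical idea; see Loeffel et al. (1969) for the anharmonic oscillator. Borel-type summability of the normalizing integral is treated by Lionni & Rivasseau (2016) and Grimm et al. (2024), but it does not give one-sided bounds. Alternation of entropy derivatives along the heat flow, conjectured by Cheng & Geng (2015) and disproved by Gu & Sellke (2026), concerns a different deformation.

Section 2 reduces the entropy to a mixture of one-dimensional integrals. Section 3 treats monotonicity and Section 4 treats the higher derivatives. Section 5 derives the resulting entropy bounds, and Section 6 lists what remains open.

## 2. Method outline

For $p>2$, let $\mathcal H_{n,p}$ be the class of measurable $h\ge0$ on $\mathbb R^n$ that are bounded on the unit sphere and satisfy $h(tx)=t^ph(x)$ for $t>0$. It contains every nonnegative homogeneous polynomial of degree $p$. A linear change of variables reduces a positive definite quadratic form to $|x|^2/2$, so we consider
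$$
f_\varepsilon(x)=\frac{e^{-|x|^2/2-\varepsilon h(x)}}{(2\pi)^{n/2}Z(\varepsilon)},\qquad Z(\varepsilon)=Ee^{-\varepsilon h(X)},\qquad \varepsilon\ge0, \tag{1}
$$
where $X$ is standard Gaussian. Write $H(\varepsilon)=-\int f_\varepsilon\log f_\varepsilon$, and let $D(\varepsilon)=H(0)-H(\varepsilon)$ be the entropy loss. Throughout,
$$
\kappa=p/2,\qquad \nu=n/p,\qquad \lambda=(\kappa-1)\nu,\qquad \psi=-\log Z .
$$

The variable $S=|X|^2/2$ has the gamma distribution of shape $n/2$. We have $h(X)=WS^\kappa$, where $W\geq 0$ is bounded and depends only on the direction of $X$. Since $W$ and $S$ are independent,
$$
Z(\varepsilon)=E\,L(\varepsilon W),\qquad L(\varepsilon)=\frac1{\Gamma(n/2)}\int_0^\infty s^{n/2-1}e^{-s-\varepsilon s^\kappa}\,ds. \tag{2}
$$

Let $\langle\cdot\rangle$ denote expectation under $f_\varepsilon$. Integration by parts in $s$ gives $\langle S\rangle+\kappa\varepsilon\langle h\rangle=n/2$. We also have $\langle h\rangle=\psi'$ and
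$$
H=\tfrac n2\log2\pi+\log Z+\langle S\rangle+\varepsilon\langle h\rangle .
$$
Combining these identities gives
$$
D=\psi+(\kappa-1)\varepsilon\psi'. \tag{3}
$$
All moments of $h(X)$ are finite, so $D$ is smooth on $[0,\infty)$. If $c_k$ is the $k$th cumulant of $h(X)$, the perturbation series of the entropy is therefore
$$
H(\varepsilon)\sim H(0)+\sum_{k\ge1}\{1+(\kappa-1)k\}\,c_k\,\frac{(-\varepsilon)^k}{k!}. \tag{4}
$$

When $p\ge4$ we will need complex $\varepsilon$. For $\varepsilon=te^{-i\omega}$ with $|\omega|\le\pi$, rotate the path in (2) to the ray $\arg s=\omega/(2\kappa)$. On this ray $|\arg s|\le\pi/4$ and $\operatorname{Re}(\varepsilon s^\kappa)\ge0$. Hence $L$ extends holomorphically to the cut plane $\mathbb C\setminus(-\infty,0]$. Both $L$ and $L'$ are bounded there, and they are continuous up to the origin and up to each edge of the cut.

**Lemma 1.** (i) *The function $g(\varepsilon)=-\varepsilon L'(\varepsilon)/L(\varepsilon)$ is nondecreasing on $[0,\infty)$, and $0\le g\le\nu$.*

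(ii) *Let $n\ge2$, $w\ge0$ and $c>0$. There are $h_j\in\mathcal H_{n,p}$ and $\delta_j>0$ such that the corresponding $Z_j/\delta_j$ converge to*
$$
Z_\infty(\varepsilon)=L(w\varepsilon)+c\,\varepsilon^{-\nu}. \tag{5}
$$
*The convergence is locally uniform on $\operatorname{Re}\varepsilon>0$, and on the cut plane if $p\ge4$.*

*Proof.* Substituting $s=e^u$ writes $L(e^t)$ as a constant times
$$
\int\exp(nu/2-e^u-e^{t+\kappa u})\,du .
$$
The integrand is log-concave in $(t,u)$, so $L(e^t)$ is log-concave in $t$ (Prékopa, 1973). Thus $g$ is nondecreasing. The identity $\langle S\rangle+\kappa\varepsilon\langle h\rangle=n/2$ with $W=1$ gives $g\le\nu$.

For (ii), rescaling $s$ and applying dominated convergence gives $j^\nu L(j\varepsilon)\to c_0\varepsilon^{-\nu}$ on the stated domains, where $c_0=\Gamma(\nu)/\{\kappa\Gamma(n/2)\}$. For large $j$, let $W=w$ on a pair of opposite spherical caps of total probability $\delta_j=c_0j^{-\nu}/c$. Let $W=j$ elsewhere. Then (2) gives (5). ∎

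It follows that $D_j+\log\delta_j$ converges on $(0,\infty)$, with all derivatives, to
$$
D_\infty=-\log Z_\infty-(\kappa-1)\,\varepsilon Z_\infty'/Z_\infty. \tag{6}
$$
The counterexamples obtained from Lemma 1 rest on strict inequalities. These persist under bounded almost everywhere approximation of $h$ on the sphere. The counterexamples can therefore be chosen even, and smooth and positive away from the origin.

## 3. First-Order Behaviour

In this section we study the sign of $H'$ at arbitrary coupling.

### 3.1. The Largest Possible Increase

**Theorem 1.** *For $n\ge1$ and $p>2$,*
$$
\sup_{h\in\mathcal H_{n,p}}\ \sup_{0\le\varepsilon_1\le\varepsilon_2}\{H(\varepsilon_2)-H(\varepsilon_1)\}=
\begin{cases}0,&\lambda\le1,\\ \lambda-1-\log\lambda,&\lambda>1.\end{cases} \tag{7}
$$

*Proof.* For $i=1,2$, define
$$
\pi_i(dw)=\frac{L(\varepsilon_iw)}{Z(\varepsilon_i)}\,\mathrm{pr}(W\in dw),\qquad
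G_i=\varepsilon_i\psi'(\varepsilon_i)=\int g(\varepsilon_iw)\,\pi_i(dw).
$$
Put $\rho=Z(\varepsilon_2)/Z(\varepsilon_1)\in(0,1]$. Since $L$ decreases, $\pi_1-\rho\pi_2$ is a nonnegative measure of mass $1-\rho$. Lemma 1(i) then gives
$$
G_1\le\rho\int g(\varepsilon_1w)\,\pi_2(dw)+\nu(1-\rho)\le G_2+\nu(1-\rho).
$$
By (3),
$$
H(\varepsilon_2)-H(\varepsilon_1)=\log\rho+(\kappa-1)(G_1-G_2)\le\log\rho+\lambda(1-\rho).
$$
The maximum of the right side over $0<\rho\le1$ is the value in (7).

Taking $\varepsilon_1=\varepsilon_2$ gives equality when $\lambda\le1$. If $\lambda>1$, then $n\ge3$, and we may use Lemma 1(ii) with $w=0$ and $c=1$. With $z=\varepsilon^{-\nu}$, equation (6) becomes
$$
D_\infty=-\log(1+z)+\frac{\lambda z}{1+z}.
$$
This equals $\lambda-1-\log\lambda$ at $z=\lambda-1$, and it tends to zero as $\varepsilon\to\infty$. Hence the upper bound is approached. ∎

For $p=4$ we have $\lambda=n/4$. A quartic interaction therefore cannot raise the entropy in up to four variables. In five variables the supremum of the rises is $1/4-\log(5/4)$.

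### 3.2. General Entropic Functionals

Below the threshold, the monotonicity holds in the stronger sense of majorization.

**Theorem 2.** *Let $p>2$, $\lambda\le1$ and $h\in\mathcal H_{n,p}$. For every continuous concave $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$, the functional $\int\Phi(f_\varepsilon)\,dx$ is nonincreasing in $\varepsilon$. In particular, every Rényi entropy is nonincreasing.*

*Proof.* On a bounded interval, $\Phi(u)$ is a linear function plus a positive mixture of the functions $\min(u,c)$, $c>0$. Since $\int f_\varepsilon=1$, it suffices to show that $\int(f_\varepsilon-c)_+$ is nondecreasing for each $c>0$.

Fix $\varepsilon>0$ and put $V=S+\varepsilon h$. The level sets of $V$ are null, and $\partial_\varepsilon f_\varepsilon=(\langle h\rangle-h)f_\varepsilon$. Hence, for some $v$,
$$
\frac{d}{d\varepsilon}\int(f_\varepsilon-c)_+=\int_{V<v}(\langle h\rangle-h)f_\varepsilon .
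$$
This is nonnegative if the conditional mean of $h$ given $V=v$, under $f_\varepsilon$, is nondecreasing in $v$.

Along a fixed ray, put $\tau=\varepsilon WS^{\kappa-1}$. Then $V=S(1+\tau)$ and $dV=(1+\kappa\tau)\,dS$, so
$$
S^{n/2-1}dS=V^{n/2-1}J\,dV,\qquad J=(1+\tau)^{-n/2}\,\frac{1+\tau}{1+\kappa\tau}.
$$
Since $f_\varepsilon$ is a function of $V$, we obtain
$$
\langle\varepsilon h\mid V=v\rangle=\frac{E(S\tau J)}{E(J)}. \tag{8}
$$
Here $E$ averages over directions, and $S$ and $\tau$ are evaluated where the ray meets $V=v$.

Both $S$ and $\tau$ are nondecreasing in $v$, so $J$ is nonincreasing. For the numerator, write
$$
S\tau J=S(1+\tau)^{1-n/2}\cdot\frac{\tau}{1+\kappa\tau}.
$$
The second factor is nondecreasing. The logarithmic derivative of the first with respect to $\log S$ is
$$
1-(n/2-1)(\kappa-1)\frac{\tau}{1+\tau}.
$$
This is nonnegative, because $\lambda\le1$ is equivalent to $(n/2-1)(\kappa-1)\le1$. Thus (8) is nondecreasing in $v$. ∎

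### 3.3. Polynomial Interactions

The examples in Theorem 1 are not polynomials. We next show that polynomials attain the same order of growth in $n$.

**Theorem 3.** *Let $p\ge4$ be even. There is $c_p>0$ such that, for all sufficiently large $n$, some nonnegative homogeneous polynomial of degree $p$ on $\mathbb R^n$ satisfies $H(\varepsilon_2)-H(\varepsilon_1)\ge c_pn$ for some $\varepsilon_1<\varepsilon_2$.*

*Proof.* On the quadrant $w_1,w_2\ge0$, let
$$
P(w)=(1-w_1)^2-4w_2+8w_2^2+6w_1w_2,\qquad
\chi(\varepsilon)=\min_w\{(w_1+w_2)/2+\varepsilon P(w)\}.
$$
The polynomial $P$ tends to infinity on the quadrant, and its Hessian has determinant $-4$. Its minimum therefore lies on an axis, as does the minimum defining $\chi$. This gives $P\ge0$ and, for $\varepsilon\ge1/4$,
$$
\chi(\varepsilon)=\min\Big(\frac12-\frac1{16\varepsilon},\ \frac\varepsilon2+\frac18-\frac1{128\varepsilon}\Big).
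$$
The two expressions cross transversally at $\varepsilon_*=(3+\sqrt2)/8$, so $\chi'$ jumps down there.

For $\varepsilon_1<\varepsilon_*<\varepsilon_2$, define the linear functional
$$
T(\psi)=\psi(\varepsilon_1)-\psi(\varepsilon_2)+(\kappa-1)\left\{\varepsilon_1\frac{\psi(\varepsilon_*)-\psi(\varepsilon_1)}{\varepsilon_*-\varepsilon_1}-\varepsilon_2\frac{\psi(\varepsilon_2)-\psi(\varepsilon_*)}{\varepsilon_2-\varepsilon_*}\right\}.
$$
Fix $\varepsilon_1$ and $\varepsilon_2$ so close to $\varepsilon_*$ that $T(\chi)>0$. For any interaction, $\psi=-\log Z$ is concave, so (3) gives $H(\varepsilon_2)-H(\varepsilon_1)\ge T(\psi)$.

Let $m=n-2$ and $r=(x_3^2+\dots+x_n^2)/m$. For $a>0$, take
$$
h(x)=am\,r^\kappa P\Big(\frac{x_1^2}{amr},\frac{x_2^2}{amr}\Big).
$$
This is a nonnegative homogeneous polynomial of degree $p$, since $\kappa\ge2$ is an integer.

Put $v_i=x_i^2/(am)$. Under the Gaussian law, $(r,v_1,v_2)$ satisfies a large deviation principle with speed $m$ and good rate function
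$$
\tfrac12(r-1-\log r)+\tfrac a2(v_1+v_2).
$$
The quantity $h/m$ is a fixed continuous nonnegative function of $(r,v_1,v_2)$. Varadhan's lemma (Dembo & Zeitouni, 1998, Theorem 4.3.1) therefore gives, as $m\to\infty$,
$$
\frac{\psi(\varepsilon)}{am}\longrightarrow\chi_a(\varepsilon)=\inf_{r>0}\Big\{\frac{r-1-\log r}{2a}+r\chi(\varepsilon r^{\kappa-1})\Big\}.
$$
Since $\chi$ is continuous and nonnegative, $\chi_a\to\chi$ pointwise as $a\to0$. Fix $a$ with $T(\chi_a)>0$. Then $T(\psi)/n\to aT(\chi_a)>0$. ∎

## 4. Higher-Order Behaviour

From now on $p\ge4$ is even, and we put $\alpha=1/(\kappa-1)$.

Suppose that $n\le p$. The density of $S^\kappa$ is proportional to $u^{\nu-1}\exp(-u^{1/\kappa})$, which is completely monotone. Thus $h(X)$ is a mixture of exponential variables, and $Z(\varepsilon)=E(1+\varepsilon Y)^{-1}$ for some $Y\ge0$. In particular, $1/Z$ is holomorphic on the cut plane, is positive on $(0,\infty)$, maps the upper half-plane into its closure, and tends to $1$ at $0+$. The exponential representation of such functions (Schilling et al., 2012, Theorem 6.10) gives
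$$
\psi(\varepsilon)=\frac1\pi\int_0^\infty\frac{\varepsilon}{t+\varepsilon}\,\theta(t)\,\frac{dt}t,\qquad
\theta(t)=\arg Z(-t-i0)\in[0,\pi]\ \text{ a.e.} \tag{9}
$$

### 4.1. Two Variables and Arbitrary Even Degree

**Theorem 4.** *Let $p\ge4$ be even, $n\le2$ and $h\in\mathcal H_{n,p}$. There is a nonnegative measure $\mu$ on $(0,\infty)$ such that*
$$
\frac{D(\varepsilon)}\varepsilon=\int\frac{\mu(dt)}{t+\varepsilon}\qquad(\varepsilon>0). \tag{10}
$$

The difficulty is that $D$ depends nonlinearly on the distribution of $W$. We overcome it with two inequalities for $L$ that survive averaging over $W$.

**Lemma 2.** *Let $n=2$, so that $\nu=1/\kappa$, and write $L(-t-i0)=R(t)+iI(t)$. Then $R>0$ and $I\ge0$. Moreover, $t^\nu I(t)$ is nondecreasing and $t^{\nu-\alpha}R(t)$ is nonincreasing.*

*Proof.* Put $y=t^{-\alpha}$ and $s=yb$, so that $-s+ts^\kappa=-y(b-b^\kappa)$. We use a path along which $\xi=b-b^\kappa$ is real. It follows the real axis from $0$ to $b_*=\kappa^{-1/(\kappa-1)}$ and then follows the arc
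$$
b=re^{i\phi},\qquad r^{\kappa-1}=\frac{\sin\phi}{\sin\kappa\phi},\qquad 0<\phi<\pi/\kappa .
$$
This is the steepest-descent arc familiar from the theory of positive stable laws; compare Kanter (1975).

Write $\zeta=\kappa b^{\kappa-1}$, so that $d\xi/db=1-\zeta$. On the real segment, $\xi$ increases from $0$ to $\xi_*=(1-\nu)b_*$. On the arc, $\operatorname{Im}\zeta>0$, so $\xi$ is strictly monotone. There $\xi=r\sin\{(\kappa-1)\phi\}/\sin\kappa\phi$, which runs from $\xi_*$ to $\infty$. Thus $b$ is a locally absolutely continuous function of $\xi\ge0$, with
$$
b'=\frac1{1-\zeta},\qquad \xi b'=\nu b+(1-\nu)bb'. \tag{11}
$$

The integrand $\exp(-s+ts^\kappa)$ decays exponentially, uniformly in the sector $\pi/(2\kappa)\le\arg s\le\pi/\kappa$. We may therefore move the ray of Section 2 to this path. Write $b=\beta+i\gamma$, and denote Laplace transforms in $\xi$ by a hat. An integration by parts gives
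$$
R=y^2\hat\beta(y),\qquad I=y^2\hat\gamma(y). \tag{12}
$$
This proves $R>0$ and $I\ge0$.

On the arc, $|\zeta|=\kappa\sin\phi/\sin\kappa\phi\ge1$. We also have
$$
1-\operatorname{Re}\zeta=\frac{\sin\phi\,\sin\{(\kappa-1)\phi\}}{\sin\kappa\phi}\,\big[\cot\phi-(\kappa-1)\cot\{(\kappa-1)\phi\}\big]\ge0,
$$
because $u\cot u$ decreases on $(0,\pi)$. It follows from (11) that
$$
\gamma'>0,\qquad 0\le\beta'\le\tfrac12\qquad(\xi>\xi_*), \tag{13}
$$
with $\beta'=0$ there when $\kappa=2$.

We first treat $I$. By (11) and (13),
$$
\xi\gamma'-\nu\gamma=(1-\nu)(\beta\gamma'+\gamma\beta')\ge0 .
$$
Since $t^\nu=y^{\nu-1}$, equation (12) gives
$$
\frac d{dy}(t^\nu I)=\frac d{dy}(y^{1+\nu}\hat\gamma)=-y^\nu\int_0^\infty e^{-y\xi}(\xi\gamma'-\nu\gamma)\,d\xi\le0 .
$$
Hence $t^\nu I$ is nondecreasing in $t$.

For $R$, the corresponding integrand changes sign, so we integrate it twice. Define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and
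$$
\Psi''=(1+\nu)\beta-\xi\beta'=\beta-(1-\nu)\operatorname{Re}(bb').
$$
Since $t^{\nu-\alpha}=y^\nu$, equation (12) gives
$$
\frac d{dy}(t^{\nu-\alpha}R)=\frac d{dy}(y^{2+\nu}\hat\beta)=y^{3+\nu}\hat\Psi(y).
$$
It remains to prove that $\Psi\ge0$.

On $[0,\xi_*]$, integrating with $d\xi=(1-\zeta)\,db$ gives
$$
\Psi'=b^2\Big(\frac1{2\kappa}-\frac\zeta{\kappa+1}\Big).
$$
This changes sign once, from positive to negative, as $\zeta$ runs from $0$ to $1$. Evaluating at $\zeta=1$, and integrating once more, we find
$$
\Psi'(\xi_*)=-\frac{(\kappa-1)b_*^2}{2\kappa(\kappa+1)},\qquad
\Psi(\xi_*)=\frac{(\kappa-1)^2(2\kappa-1)b_*^3}{6\kappa(\kappa+1)(\kappa+2)(2\kappa+1)}>0. \tag{14}
$$
Therefore $\Psi\ge0$ on $[0,\xi_*]$.

For $\xi>\xi_*$, (13) gives $\beta\ge b_*$ and $\operatorname{Re}(bb')\le\beta\beta'$. Hence
$$
\Psi''\ge b_*\{1-(1-\nu)\beta'\}\ge2\nu b_* .
$$
The last inequality uses $\beta'=0$ when $\kappa=2$. When $\kappa\ge3$, it uses $\beta'\le1/2$ and $\nu\le1/3$. Consequently
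$$
\Psi(\xi)\ge\Psi(\xi_*)-\frac{\Psi'(\xi_*)^2}{4\nu b_*}.
$$
By (14), the ratio of the first term to the subtracted term is
$$
\frac83\cdot\frac{\kappa+1}{\kappa+2}\cdot\frac{2\kappa-1}{2\kappa+1}\ge\frac83\cdot\frac34\cdot\frac35=\frac65 .
$$
Thus $\Psi\ge0$ everywhere. ∎

*Proof of Theorem 4.* Adding a variable on which $h$ does not depend leaves $D$ unchanged, so we may take $n=2$. By bounded convergence,
$$
Z(-t-i0)=E\,R(tW)+i\,E\,I(tW).
$$
All the conclusions of Lemma 2 pass to these averages. This includes the contribution of $W=0$, because $R(0)=1$, $I(0)=0$ and $\alpha>\nu$. Hence $0\le\theta<\pi/2$, and
$$
t^\alpha\tan\theta(t)=\frac{t^\nu\,E\,I(tW)}{t^{\nu-\alpha}\,E\,R(tW)}
$$
is nondecreasing.

Let $t_1<t_2$ and $u=(t_1/t_2)^\alpha$. Convexity of the tangent gives
$$
\tan\theta(t_2)\ge u\tan\theta(t_1)\ge\tan\{u\theta(t_1)\}.
$$
So $t^\alpha\theta(t)$ is nondecreasing as well.

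The function $\theta$ is bounded and continuous, with $\theta(0+)=0$. Differentiating (9) and integrating by parts therefore gives
$$
\varepsilon\psi'(\varepsilon)=\frac1\pi\int_0^\infty\frac\varepsilon{t+\varepsilon}\,d\theta(t).
$$
Substitution in (3) yields (10), with
$$
\mu(dt)=\frac1\pi\Big\{\theta(t)\frac{dt}t+\frac{d\theta(t)}\alpha\Big\}=\frac{d\{t^\alpha\theta(t)\}}{\pi\alpha\,t^\alpha}\ge0. \qquad ∎
$$

### 4.2. Alternation of the Derivatives

**Theorem 5.** *Let $p\ge4$ be even. The inequalities*
$$
(-1)^kH^{(k)}(\varepsilon)\ge0\qquad(k\ge1,\ \varepsilon>0) \tag{15}
$$
*hold for every $h\in\mathcal H_{n,p}$ if and only if $n\le2$, or $p=4$ and $n\le4$.*

*Proof.* For $n\le2$, equation (10) gives $D'=\int t(t+\varepsilon)^{-2}\mu(dt)$, which is completely monotone. For $p=4$ and $n\le4$, the representation (9) applies and $D=\psi+\varepsilon\psi'$. Hence
$$
D'(\varepsilon)=\frac2\pi\int_0^\infty\frac{t\,\theta(t)}{(t+\varepsilon)^3}\,dt,
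$$
which is again completely monotone.

Conversely, (15) with $k=1$ forces $\lambda\le1$ by Theorem 1. The only pair left to exclude is $(n,p)=(3,6)$, for which $\kappa=3$ and $\nu=1/2$. Take $w=c=\eta$ in Lemma 1(ii), and let $m_1=ES^3=105/8$. As $\eta\to0$, uniformly in a complex neighbourhood of $\varepsilon=1$,
$$
-\log Z_\infty=Q_\eta(\varepsilon)-\eta\varepsilon^{-1/2}+\eta^2\big(\tfrac12\varepsilon^{-1}-m_1\varepsilon^{1/2}\big)+O(\eta^3),
$$
where $Q_\eta$ is a quadratic polynomial.

By (6), $D_\infty$ is obtained by applying $1+2\varepsilon\,d/d\varepsilon$ to this expression. That operator annihilates $\varepsilon^{-1/2}$, and we find
$$
D_\infty'''(1)=\eta^2\big(3-\tfrac34m_1\big)+O(\eta^3).
$$
This is negative for small $\eta$. Thus $H'''(1)>0$ for some $h\in\mathcal H_{3,6}$, contrary to (15). ∎

### 4.3. Three or More Variables

**Theorem 6.** *If $p\ge4$ is even and $n\ge3$, then (10) fails for some $h\in\mathcal H_{n,p}$.*

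*Proof.* The representation (10) implies (15), so by Theorem 5 only $p=4$ and $n\in\{3,4\}$ remain. Since an unused variable may be added, it suffices to treat $n=3$.

Suppose that (10) holds for every $h\in\mathcal H_{3,4}$. Then $\operatorname{Im}D\le0$ in the lower half-plane. Passing to the limit in Lemma 1(ii), with $w=1$, shows that
$$
\arg Z_\infty+\operatorname{Im}(\varepsilon Z_\infty'/Z_\infty)\ge0,\qquad Z_\infty=L(\varepsilon)+c\varepsilon^{-3/4}, \tag{16}
$$
in that half-plane, for every $c>0$. We contradict this at the boundary point $\varepsilon_0=-1/80-i0$.

In (2), integrate along $[0,40]$ and then along $s=40+iv$, $v\ge0$. On the vertical part the exponent is $-20-v^2/80$. Thus
$$
L(\varepsilon_0)=A+e_1,\qquad \varepsilon_0L'(\varepsilon_0)=B+e_2,
$$
where
$$
A=E\big(e^{S^2/80};\,S<40\big),\qquad B=\tfrac1{80}E\big(S^2e^{S^2/80};\,S<40\big).
$$
Using $|s|^2\le1600\,e^{v^2/1600}$ on the vertical part, we have
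$$
|e_1|,\ |e_2|\le\frac{e^{-20}\,40^{5/2}}{80\,\Gamma(3/2)}\int_0^\infty e^{-v^2/80+v^2/1280}\,dv<10^{-5}.
$$

Clearly $A>0.99$ and $B/A\le20$. Tilting by the increasing function $e^{S^2/80}$ raises the mean of $S^2$. Also $ES^2=15/4$, and the part from $S\ge40$ is less than $10^{-6}$. Hence
$$
B/A\ge E(S^2\mid S<40)/80>0.046 .
$$

Choose $c$ so that $c\varepsilon_0^{-3/4}=A(-1+i)/2$. Then, at $\varepsilon_0$,
$$
Z_\infty=\tfrac12A(1+i)+e_1,\qquad
\frac{\varepsilon Z_\infty'}{Z_\infty}=-\frac34+\frac{B+e_2+\frac34(A+e_1)}{Z_\infty}.
$$
The left side of (16) is therefore within $10^{-3}$ of $\pi/4-3/4-B/A$, which is less than $-0.01$. By continuity, (16) fails at nearby points of the lower half-plane. ∎

## 5. Entropy Estimation

Let $H_N$ be the series (4) truncated at order $N$. For polynomial $h$, its coefficients are finite sums of Gaussian moments.

**Theorem 7.** *Let $p\ge4$ be even, let $h\in\mathcal H_{n,p}$ be nonzero on a set of positive measure, and let $\varepsilon>0$.*

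(i) *If $n\le2$, or $p=4$ and $n\le4$, then*
$$
H_{2k-1}(\varepsilon)\le H(\varepsilon)\le H_{2k}(\varepsilon)\qquad(k\ge1).
$$
*The error of each truncation is at most the first omitted term in absolute value.*

(ii) *If $n\le2$, the Padé approximants of the series for $D(\varepsilon)/\varepsilon$ satisfy*
$$
[N-1/N]\le D(\varepsilon)/\varepsilon\le[N/N]\qquad(N\ge1).
$$
*If also $p=4$ or $p=6$, both bounds converge to $D(\varepsilon)/\varepsilon$.*

*Proof.* By Taylor's theorem and (15), $H-H_N$ has the sign of $(-1)^{N+1}$. Hence $H$ lies between any two consecutive truncations, which proves (i).

For (ii), the measure in (10) is nonzero and has no atoms. The series for $D/\varepsilon$ is thus a series of Stieltjes, with moments
$$
d_{k-1}=\int t^{-k}\mu(dt)=\{1+(\kappa-1)k\}\,c_k/k!\qquad(k\ge1).
$$
For such a series, the stated Padé inequalities hold on the positive axis. Both sequences converge to the function whenever $\sum_kd_k^{-1/(2k)}=\infty$ (Baker & Graves-Morris, 1996, Chapter 5).

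All the cumulants $c_k$ are nonnegative, so $c_k\le E\,h(X)^k\le C^k\Gamma(\kappa k+1)$. It follows that $d_k^{-1/(2k)}\ge C'k^{-(\kappa-1)/2}$, and the sum diverges when $\kappa\le3$. ∎

Consider now $h(x)=x^4$ in one variable. The first three cumulants are $3$, $96$ and $9504$, so
$$
D(\varepsilon)\sim6\varepsilon-144\varepsilon^2+6336\varepsilon^3-\cdots .
$$
The first two terms agree with equation (49) of Chavez & Kleeman (2016); the constant $367.5$ in their equation (55) should read $131.25$. Theorem 7(ii) with $N=1$ gives, for every $\varepsilon>0$,
$$
\frac{6\varepsilon}{1+24\varepsilon}\le H(0)-H(\varepsilon)\le\frac{6\varepsilon(1+20\varepsilon)}{1+44\varepsilon}.
$$
At $\varepsilon=0.065$, the largest coupling in their figure, this places the entropy loss between $0.152$ and $0.233$. Their first-order error bound at that point exceeds $4$.

## 6. Discussion and Further Work

For nonnegative homogeneous interactions, the parameter $\lambda=n(1/2-1/p)$ decides whether the entropy can rise with the coupling. When $\lambda\le1$, an upturn in a truncated expansion is always an effect of the truncation. When $\lambda>1$, an interaction that is weak on a narrow cone and strong elsewhere produces a true increase. As the coupling grows, probability moves into the cone, where the density spreads over its original Gaussian range of radii.

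The higher-order properties have stricter thresholds. Sextic interactions in three variables always have monotone entropy, but its derivatives need not alternate. Quartic interactions in three or four variables always give alternating derivatives, but need not have the Stieltjes property.

Our positive results apply to all nonnegative homogeneous polynomials, without convexity. The exact thresholds, however, refer to the larger class $\mathcal H_{n,p}$. We have not found the smallest dimension in which a polynomial of given degree can raise the entropy. Theorems 1 and 3 show only that it is finite and greater than $2p/(p-2)$. Interactions that mix several degrees, including the skewed densities of Chavez & Kleeman (2016), do not satisfy (3) and remain to be studied.
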